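# The Critical Bandwidth of Entropic Optimal Transport Eigenmaps for Datasets of Unequal Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic Optimal Transport (EOT) eigenmaps embed two datasets using the singular vectors of the entropic plan between them. The existing analysis links this embedding to the weighted Laplacian of a shared manifold, provided that the bandwidth $\varepsilon$ vanishes slowly enough. We determine how small $\varepsilon$ can be. For samples of sizes $m\le n$ from a closed manifold of dimension $d\ge2$, the critical bandwidth is, up to logarithmic factors,
$$\varepsilon_*=m^{1-2/d}/n .$$
Above $\varepsilon_*$, we prove that the singular values and both families of singular vectors converge to their Laplacian counterparts. Below $\varepsilon_*$, when $n/m$ is an integer of at least polylogarithmic size, we prove that the plan splits into many small clusters and its leading singular values are exponentially close to one. For $d\ge3$ and polynomially imbalanced samples, the critical bandwidth lies below the connectivity threshold of both datasets. The lower bound rests on an exact description of an optimal assignment by a weighted spanning tree.

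## 1 Introduction

Spectral embedding methods recover the geometry of a manifold from a kernel matrix. The bandwidth of the kernel must be small enough to resolve this geometry and large enough to connect the data. For $m$ points in dimension $d$, the second requirement usually keeps the kernel width $\sqrt\varepsilon$ above the spacing $m^{-1/d}$.

Landa, Kluger, and Ma [17] introduced EOT eigenmaps for the joint embedding of two datasets. For fixed $\varepsilon$, they showed that the EOT plan concentrates around a kernel on a shared manifold, at a rate set by the smaller dataset. They related this kernel to the weighted Laplacian for small $\varepsilon$, leaving explicit dependence on $\varepsilon$ and spectral convergence open. They also cautioned that a nearly unregularized plan may be too sparse to retain geometric information. In this work, we locate the bandwidth at which that loss occurs.

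### 1.1 Our approach and contributions

Our first result (Theorem 1) establishes spectral convergence whenever $\varepsilon\to0$ and $\varepsilon$ exceeds $\varepsilon_*$ by polylogarithmic factors. For example, if $d=10$ and $n=m^2$, the connectivity thresholds of the two datasets are $m^{-0.2}$ and $m^{-0.4}$, whereas $\varepsilon_*=m^{-1.2}$.

Our second result (Theorem 2) is a matching lower bound. Slightly below $\varepsilon_*$, the plan has $m/\mathrm{polylog}(n)$ disjoint, nearly invariant clusters, and the rescaled spectral gaps tend to zero.

Finally, Proposition 3 shows that the usual symmetric normalization of the same kernel already degenerates near $\varepsilon=m^{-2/d}$. The additional range of bandwidths is therefore due to the transport constraints.

### 1.2 Related work

**Spectral convergence.** For one dataset, graph Laplacians converge spectrally above the connectivity threshold [13], and near the percolation threshold in the setting of [3]. Both have $\varepsilon\gtrsim m^{-2/d}$. For the doubly stochastic kernel, spectral convergence is known on tori [22], and pointwise convergence on closed manifolds when $\varepsilon^{d/2+1}\gg\log m/m$ [8]. For two datasets, [18] extends the fixed-$\varepsilon$ analysis of [17] to unequal densities, and [11] studies a row-normalized cross-dataset kernel. We are not aware of an earlier bandwidth threshold for the spectrum of the two-sample plan.

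**Semi-discrete transport.** The Hessian of the semi-discrete dual problem is a graph Laplacian on Laguerre cells [16], and [1] studies its entropic regularization for a fixed discrete measure. The idea of bounding such Hessians below by the Brascamp–Lieb or Prékopa–Leindler inequality comes from [9, 10], and it is localized on manifolds in [15]. Our Lemma 5 applies this idea down to the spacing of the data. Lemma 4 follows the linearization viewpoint of [2, 14].

**Random assignment and spanning trees.** Mordant [20] derives the exact density of a rooted dual solution from its shortest-path tree, for assignment with independent costs. Caracciolo, Sicuro, and Sportiello [7] conjecture that a tree built from the planar Euclidean assignment is asymptotically a uniform spanning tree. Lemma 9 is a geometric counterpart of the rooted dual construction, with many roots.

## 2 The method and its Dirichlet form

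Given $x_1,\dots,x_m,y_1,\dots,y_n\in\mathbb R^p$ with $m\le n$, the EOT plan is the unique matrix $W_{ij}=\alpha_ie^{-|x_i-y_j|^2/\varepsilon}\beta_j$ with row sums $\sqrt{n/m}$ and column sums $\sqrt{m/n}$. Let $1=s_1>s_2\ge\dots$ be its singular values, with unit singular vectors $\mathbf u_k,\mathbf v_k$. The embedding of [17] has coordinates $s_k^t\sqrt m\,\mathbf u_k[i]$ and $s_k^t\sqrt n\,\mathbf v_k[j]$ for $k=2,\dots,q+1$, where $t\ge0$.

Each column of $W$ defines a probability vector $\hat p_j(i)=\sqrt{n/m}\,W_{ij}$, and $\sum_j\hat p_j(i)=n/m$. For $f\in\mathbb R^m$, set
$$\hat{\mathcal E}(f)=\frac{2}{\varepsilon n}\sum_j\operatorname{Var}_{\hat p_j}(f)=\frac{2}{\varepsilon m}f^T(I-WW^T)f,\qquad \hat M(f)=\frac1m\sum_if_i^2.\tag{1}$$
Relative to $\hat M$, the form $\hat{\mathcal E}$ has eigenvalues $\hat\lambda_k=2(1-s_k^2)/\varepsilon$ and orthonormal eigenvectors $\sqrt m\,\mathbf u_k$.

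## 3 Analysis under the latent manifold model

### 3.1 Model and assumptions

We use the model of [17]:
$$x_i=\nu_1+\mathcal U\mathcal A_1\bar x_i+\mathcal V_1z_i^{(1)}+\eta_i^{(1)},\qquad y_j=\nu_2+\mathcal U\mathcal A_2\bar y_j+\mathcal V_2z_j^{(2)}+\eta_j^{(2)}.$$
The latent points $\bar x_i,\bar y_j$ are i.i.d. on a manifold $\mathcal M\subset\mathbb R^r$. The fixed matrices $\mathcal A_1,\mathcal A_2$ are symmetric positive definite and commute. The matrix $[\mathcal U\ \mathcal V_1\ \mathcal V_2]$ has orthonormal columns, the $z$'s are nuisance variables, and the $\eta$'s are noise.

Put $\mathcal A=(\mathcal A_1\mathcal A_2)^{1/2}$, $X_i=\mathcal A\bar x_i$, and $Y_j=\mathcal A\bar y_j$. These points are i.i.d. with some law $\rho$ on $\mathcal N=\mathcal A\mathcal M$.

**Assumption 1.** $\mathcal N$ is smooth, compact, connected, without boundary, and of dimension $d\ge2$. The law $\rho$ has a smooth positive density $\omega$.

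**Assumption 2.** $m\le n\le m^{A}$ for a fixed constant $A$.

Define $e_{ij}=2\langle x_i-\nu_1,y_j-\nu_2\rangle-2\langle X_i,Y_j\rangle$ and $\zeta=\max|e_{ij}|/\varepsilon$. The scaling absorbs all terms that depend on only one index, so for some $\hat\psi\in\mathbb R^m$,
$$\hat p_j(i)\propto\exp\{(\hat\psi_i-|X_i-Y_j|^2+e_{ij})/\varepsilon\}.\tag{2}$$
Without noise, $\zeta=0$. Under the assumptions of [17], with sub-Gaussian noise level $E$, their inner-product lemma gives $\varepsilon\zeta=O(\sqrt{\log p}\max\{E,E^2\sqrt p\})$ with high probability. Our results need no other information about the noise.

Let $0=\lambda_1<\lambda_2\le\dots$ be the eigenvalues of $\Delta=-\omega^{-1}\operatorname{div}(\omega\nabla\,\cdot\,)$ on $L^2(\rho)$. This is the operator identified in [17]. We write
$$L=\log n,\qquad h=m^{-1/d},\qquad \varepsilon_*=mh^2/n .$$

### 3.2 Spectral convergence above the critical bandwidth

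**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix $k\ge2$ and let $I=\{l:\lambda_l=\lambda_k\}$. There exist $b=b(d)$ and $c,C>0$ such that, for all large $n$ and each $\varepsilon>0$, the following holds with probability at least $1-1/n$. If*
$$\theta:=L^b\left(m^{-1/d}+\sqrt\varepsilon+(\varepsilon_*/\varepsilon)^{1/d}\right)+\zeta\le c,$$
*then $|4(1-s_k)/\varepsilon-\lambda_k|\le C\theta$. Moreover, the eigenspace of $\lambda_k$ has an orthonormal basis $(\xi_l)_{l\in I}$ such that, for all $l\in I$,*
$$\frac1m\sum_i\left(\sqrt m\,\mathbf u_l[i]-\xi_l(X_i)\right)^2+\frac1n\sum_j\left(\sqrt n\,\mathbf v_l[j]-\xi_l(Y_j)\right)^2\le C\theta^2 .$$

The proof is in Appendix B. The same functions $\xi_l$ describe both datasets, so the two embeddings are aligned.

The following heuristic explains the scale $\varepsilon_*$. For $\varepsilon\ll h^2$, the plan divides $\mathcal N$ into $m$ cells of width about $h$. Two adjacent cells interact only through points $Y_j$ in a layer of thickness $\varepsilon/h$ around their common face. This layer holds about $n\varepsilon h^{d-2}=\varepsilon/\varepsilon_*$ points. While that number is large, (1) behaves like a finite-volume discretization of $\Delta$.

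### 3.3 Collapse below the critical bandwidth

**Theorem 2.** *Under Assumptions 1 and 2, there exists $b'=b'(d)$ with the following property. Suppose that $n/m$ is an integer, $n/m\ge L^{b'}$, and $0<\varepsilon\le\varepsilon_*$. With probability $1-o(1)$, if $\zeta\le1$, then*
$$1-s_k\le n^4\exp\left\{-\frac{\varepsilon_*}{L^{b'}\varepsilon}\right\}\qquad\text{for all }k\le m/L^{b'} .$$

The proof is in Appendix D. If $\varepsilon\le\varepsilon_*/L^{b'+2}$, then $4(1-s_k)/\varepsilon\to0$ uniformly over these $k$, and the conclusion of Theorem 1 fails. Moreover, the weights $s_k^t$ tend to one at the diffusion time $t=1/\varepsilon$, whereas Theorem 1 would give $e^{-\lambda_k/4}$.

In particular, consider noiseless data with $n=m\lceil m^{\kappa-1}\rceil$ and $\varepsilon=m^{-a}$, where $\kappa>1$. The spectrum is consistent for $0<a<\kappa-1+2/d$ and inconsistent for $a>\kappa-1+2/d$. The critical exponent exceeds the connectivity exponent $2\kappa/d$ of the larger dataset by $(\kappa-1)(1-2/d)$.

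For comparison, let $K_{ij}=e^{-|X_i-Y_j|^2/\varepsilon}$, and let $D_1,D_2$ be the diagonal matrices of its row and column sums. Landmark diffusion [21] uses the normalization $B=D_1^{-1/2}KD_2^{-1/2}$.

**Proposition 3.** *Under Assumptions 1 and 2, if $n/m\ge L^{3d}$ and $\varepsilon\le h^2/L^4$, then with probability $1-o(1)$, all but $o(m)$ singular values of $B$ are at least $1-n^3e^{-L^2/8}$.*

The proof is in Appendix E. Thus $B$ degenerates at bandwidths where Theorem 1 still applies to $W$.

## 4 Discussion

Theorems 1 and 2 determine the critical bandwidth up to powers of $\log n$, which we have not optimized. The lower bound concerns the singular values and the diffusion they generate. It does not describe individual leading singular vectors. It also requires $n/m$ to be a large integer. This rules out a polynomially better threshold stated only in terms of the magnitudes of $m$ and $n$, but leaves open whether a nonintegral ratio can delay the collapse. Uniform convergence of the singular vectors in this range also remains open.

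## Appendix A. Supporting lemmas and definitions

### A.1 Notation

Constants $c,C$ may depend on $\mathcal N,\rho,A$, and in Appendix B on $k$. The notation $\tilde O$ hides a power of $L$ that depends only on $d$. A quantity is *negligible* if it is smaller than every power of $1/n$.

We call the $X_i$ *sites* and write $\Pi_y$ for the projection onto $T_y\mathcal N$. The chart at $z$ is the graph parametrization $\chi(u)=z+u+O(|u|^2)$ over $T_z\mathcal N$. The image of the ball of radius $R$ under this chart is $B_R(z)$.

Let $\rho_X,\rho_Y$ be the empirical measures, and let $d_\infty$ be the $\infty$-Wasserstein distance for the geodesic metric. By [13, Theorem 2], $N$ samples from $\rho$ satisfy $d_\infty\le C_\beta(\log N)^{3/4}N^{-1/d}$ with probability $1-O(N^{-\beta})$, for every $\beta>1$. We therefore work on the event
$$d_\infty(\rho_X,\rho)\le Lh,\qquad d_\infty(\rho_Y,\rho)\le Ln^{-1/d},\tag{3}$$
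which has probability at least $1-n^{-2}$.

Put $w=L\max(h,\sqrt\varepsilon)$ and $\delta=L^3w$. By (3), a ball of radius $R\ge\delta$ contains at most $CmR^d$ sites. Let $D\asymp m\delta^d$ bound the number of sites in any ball of radius $3\delta$.

For $\psi\in\mathbb R^m$, define the transform $g$ and the *slack* $\sigma$ by
$$g(y)=\min_i(|X_i-y|^2-\psi_i),\qquad\sigma(i,y)=|X_i-y|^2-\psi_i-g(y)\ge0.$$
Since $g(X_i)\le-\psi_i$, we have
$$\sigma(i,y)\ge|X_i-y|^2+g(X_i)-g(y).\tag{4}$$

Let $\hat\sigma$ be the slack of $\hat\psi$, and define probability vectors $p_y(i)\propto e^{-\hat\sigma(i,y)/\varepsilon}$. By (2),
$$p_y(i)\le e^{-\hat\sigma(i,y)/\varepsilon},\qquad e^{-2\zeta}\le\hat p_j(i)/p_{Y_j}(i)\le e^{2\zeta}.\tag{5}$$
The row constraints give $\operatorname{osc}\hat\psi\le\operatorname{diam}(\mathcal N)^2+2\zeta\varepsilon$. We may thus assume $\|\hat\psi\|_\infty\le C$.

### A.2 A Lipschitz bound for the potential

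**Lemma 4.** *Let $0<w\le1/2$, and let the sites and $\psi$ be arbitrary. Suppose that a random pair $(i,y)$ satisfies $\Pr\{\sigma(i,y)>w^2\}\le w^{d+1}$, and that the laws of $X_i$ and $y$ are within $w$ of $\rho$ in $d_\infty$. Then $\operatorname{Lip}(g)\le Cw\log^2(1/w)$.*

*Proof.* Let $\Lambda=\max\{|X_i-y|:\sigma(i,y)=0\}$, so that $\operatorname{Lip}(g)\le C\Lambda$. Suppose that $\Lambda/(w\log^2(1/w))\to\infty$ along a sequence of instances. Since $\Lambda$ is bounded, $w\to0$.

Move $y$ by at most $w$ so that its law is exactly $\rho$. Write $x=X_i$ and $\beta=\sqrt{\Lambda w}$. By (4), outside an event of probability $w^{d+1}$, we have $|x-y|\le C\Lambda$ and $\sigma(i,y)\le C\beta^2$. The latter implies
$$g(z)-g(y)\le|x-z|^2-|x-y|^2+C\beta^2\qquad\text{for all }z\in\mathcal N.\tag{6}$$

*Step 1: $\Lambda\to0$.* Along subsequences, $g-\min g$ converges uniformly to some $g_\infty$. Also, $(x,y)$ converges in law to a self-coupling of $\rho$ that satisfies (6) with $\beta=0$. Taking $z=x$ and averaging shows that $x=y$ in the limit. Hence $g_\infty(z)-g_\infty(y)\le|z-y|^2$ everywhere, and $g_\infty$ is constant. By (4), $\Lambda^2\le\operatorname{osc}g\to0$.

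*Step 2: the smoothed gradient is small.* Let $P_t=e^{-t\Delta}$. Fix $z$, and let $H(y)$ be the kernel of $P_t$ at $(z,y)$. Standard heat kernel estimates [4, Chapter 2] give, for $t\le1$ and $j\le2$,
$$|\nabla^jH(y)|\le Ct^{-j/2}k_t(y),\qquad k_t(y)=t^{-d/2}e^{-|y-z|/\sqrt t}.$$
Let $\Lambda^2\le t\le1$. For a coordinate vector $e$ of $\mathbb R^r$, let $\Phi_s$ be the flow of $V(y)=\Pi_ye$, and put
$$D_\pm(y)=\pm\big(g(\Phi_{\pm\beta}y)-g(y)\big)/\beta.$$
By (6), $-2\langle x-y,V\rangle$ lies in $[D_+-C\beta,\,D_-+C\beta]$. For almost every $y$, so does $\langle\nabla g,V\rangle$, by applying (6) to a site of zero slack.

We have $D_-=D_+\circ\Phi_{-\beta}$ and $|D_+|\le C\Lambda$. A change of variables then gives
$$\int k_t(D_--D_+)\,d\rho\le C\Lambda\beta/\sqrt t\le C\beta.$$
The exceptional event contributes at most $Ct^{-d/2}w^{d+1}\le Cw$. Summing over $e$ yields
$$\mathbb E\big[k_t(y)\,|\nabla g(y)+2\Pi_y(x-y)|\big]\le C\beta.$$
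Next, $|\mathbb EH(x)-\mathbb EH(y)|\le Cw/\sqrt t$. Taylor's formula therefore bounds $|\mathbb E\langle\nabla H(y),x-y\rangle|$ by $C(w/\sqrt t+\Lambda^2/t)$. Since $\Delta P_tg(z)=\int\langle\nabla H,\nabla g\rangle d\rho$, we obtain
$$\|\Delta P_tg\|_\infty\le C(\beta/\sqrt t+\Lambda^2/t).$$

For $t\le2$, we have $\|\nabla\Delta P_tg\|_\infty\le Ct^{-1/2}\|\Delta P_{t/2}g\|_\infty$. For $t\ge2$, the left side is at most $Ce^{-ct}\|\Delta P_1g\|_\infty$. Fix $K\ge2$, put $R=K\Lambda$, and integrate over $t\ge R^2$:
$$\|\nabla P_{R^2}g\|_\infty\le C\big(\beta\log(1/\Lambda)+\Lambda^2/R\big)=(C/K+o(1))\Lambda.\tag{7}$$

*Step 3: blow-up.* Let $(x_0,y_0)$ attain $\Lambda$, and use the chart at $y_0$ dilated by $\Lambda$. Along a subsequence, $(g-g(y_0))/\Lambda^2$ converges locally uniformly to a Lipschitz function $G$ on $\mathbb R^d$. The point $x_0$ converges to a unit vector $v_0$.

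Divide the law of $(x,y)$ by $\omega(y_0)\Lambda^d$. It converges vaguely to a measure on pairs $(v,u)$ with $|v-u|\le C$. Both marginals of the limit are Lebesgue measure, because $w=o(\Lambda)$ and $w^{d+1}=o(\Lambda^d)$.

Put $\varphi(u)=(|u|^2-G(u))/2$. By (6), every pair in the support satisfies $v\in\partial\varphi(u)$, and likewise $v_0\in\partial\varphi(0)$. Every $u$ occurs in the support, so $\varphi$ is convex. Almost every $v$ is a subgradient at no more than one point, so $|\partial\varphi(F)|=|F|$ for all compact $F$.

The Jörgens–Calabi–Pogorelov theorem for Alexandrov solutions [12, Section 4.3] states that a convex function on $\mathbb R^d$ with this property is a quadratic polynomial. Since $G$ is Lipschitz, $G(u)=-2\langle v_0,u\rangle$.

Let $l(y)=-2\langle x_0-y_0,y-y_0\rangle$. The remainder $g-g(y_0)-l$ is at most $C\Lambda|y-y_0|$ everywhere, and is $o(\Lambda^2)$ within distance $O(\Lambda)$ of $y_0$. By the kernel bound, it contributes $o(\Lambda)$ to $\nabla P_{R^2}g(y_0)$. The smooth function $l$ contributes a vector of norm $(2+o(1))\Lambda$. This contradicts (7) for large $K$. ∎

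If $\zeta\le1$ and $w\le1/2$, then (3) and (5) allow us to apply Lemma 4 to the coupling $\hat p_j(i)/n$. The transform of $\hat\psi$ is thus $\delta/2$-Lipschitz for large $n$. By (4),
$$\hat\sigma(i,y)\ge\delta^2/2\qquad\text{whenever }|X_i-y|\ge\delta.\tag{8}$$
For such pairs, $p_y(i)$ is negligible.

### A.3 The semi-discrete form

In this subsection, assume (8), $\varepsilon\ge1/n$, and that $\delta$ is small. Define
$$Tf(y)=\sum_ip_y(i)f_i,\qquad\mathcal E_B(f)=\frac2\varepsilon\int_B\operatorname{Var}_{p_y}(f)\,d\rho,\qquad M(f)=\int T(f^2)\,d\rho,$$
and set $\mathcal E=\mathcal E_{\mathcal N}$. We use the same letters for the associated bilinear forms. With $\bar X(y)=\sum_ip_y(i)X_i$, differentiation gives
$$\nabla\log p_y(i)=\tfrac2\varepsilon\Pi_y(X_i-\bar X(y)),\qquad\nabla Tf=\tfrac2\varepsilon\operatorname{Cov}_{p_y}(f,\Pi_yX).\tag{9}$$

**Lemma 5.** *There is $R_0>0$ such that, for $B=B_R(z)$ with $\delta\le R\le R_0$, and $f_B=\rho(B)^{-1}\int_BTf\,d\rho$,*
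$$\int_B\sum_ip_y(i)(f_i-f_B)^2\,d\rho\le CR^2\,\mathcal E_B(f).$$

*Proof.* The integrand equals $\operatorname{Var}_{p_y}(f)+(Tf-f_B)^2$. The first term contributes $\varepsilon\mathcal E_B(f)/2\le R^2\mathcal E_B(f)$. For the second, let
$$\Phi(u)=\frac\varepsilon2\log\sum_i\exp\left\{\frac{\hat\psi_i-|X_i-z|^2+2\langle X_i-z,\chi(u)-z\rangle}{\varepsilon}\right\}.$$
On $B$, we have $|\bar X-z|\le CR$. Hence $|\nabla\Phi|\le CR$ and $\nabla^2\Phi=\Sigma+O(R)$, where $\Sigma=\frac2\varepsilon\operatorname{Cov}_{p_y}(D\chi^TX)$. For small $R_0$, the function $U=(\Phi+|u|^2)/R^2$ has oscillation at most $C$ and satisfies $R^2\nabla^2U\succeq\Sigma+I$.

Let $F=Tf\circ\chi$. By (9) and Cauchy–Schwarz, $\langle\nabla F,v\rangle^2\le\frac2\varepsilon\operatorname{Var}_{p_y}(f)\,v^T\Sigma v$ for every $v$. Therefore
$$\nabla F^T(\nabla^2U)^{-1}\nabla F\le R^2\cdot\tfrac2\varepsilon\operatorname{Var}_{p_y}(f).$$
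The Brascamp–Lieb inequality [6] states that, under a probability density proportional to $e^{-U}$ on a convex domain, the variance of $F$ is at most the mean of the left side. This density is comparable to the normalized restriction of $\rho$ to $B$, which proves the claim. ∎

**Lemma 6.** *For smooth $\phi$, put $\phi^X=(\phi(X_i))_i$. Then $\mathcal E(\phi^X)\le C_\phi$, and*
$$\Big|\mathcal E(\phi^X,f)-\int\Delta\phi\;Tf\,d\rho\Big|\le C_\phi\delta\,\mathcal E(f)^{1/2},\qquad\Big|M(\phi^X,f)-\int\phi\,Tf\,d\rho\Big|\le C_\phi\delta\,M(f)^{1/2}.$$

*Proof.* Let $y^a$ be the coordinate functions of $\mathbb R^r$, and write $\operatorname{Var}$ of a vector for the trace of its covariance. By (9) and integration by parts,
$$\frac2\varepsilon\int\operatorname{Var}_{p_y}(\Pi_yX)\,d\rho=\sum_a\int\langle\nabla y^a,\nabla TX^a\rangle d\rho=\sum_a\int\Delta y^a\;TX^a\,d\rho\le C.$$
Sites within $\delta$ of $y$ satisfy $|X_i-X_k|\le2|\Pi_y(X_i-X_k)|$. Hence $\frac2\varepsilon\int\operatorname{Var}_{p_y}(X)d\rho\le C$, which gives the first claim.

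Write $\phi(x)=\langle\nabla\phi(y),x\rangle+R_y(x)$. By (9), the linear part contributes $\int\langle\nabla\phi,\nabla Tf\rangle d\rho=\int\Delta\phi\,Tf\,d\rho$ to $\mathcal E(\phi^X,f)$. The remainder $R_y$ is $C_\phi\delta$-Lipschitz within distance $\delta$ of $y$. Thus $\frac2\varepsilon\int\operatorname{Var}_{p_y}(R_y)d\rho\le C_\phi\delta^2$, and Cauchy–Schwarz gives the second claim.

The third follows from $\sum_ip_y(i)(\phi(X_i)-\phi(y))^2\le C_\phi\delta^2$. ∎

## Appendix B. Proof of Theorem 1

For $b\ge5$, the hypothesis $\theta\le c$ gives $\zeta\le1$, $\delta\le\theta$, and $\varepsilon\ge\varepsilon_*\ge1/n$. Hence Appendix A applies.

**Lemma 7.** *On (3), outside an event of probability $n^{-2}$, all $f\in\mathbb R^m$ satisfy*
$$|\hat M(f)-M(f)|\le C\theta M(f),\qquad|\hat{\mathcal E}(f)-\mathcal E(f)|\le C\theta(\mathcal E(f)+M(f)).$$

*Proof.* Recall that $\operatorname{Var}_p(f)=\min_t\sum_ip(i)(f_i-t)^2$. By (5), replacing $\hat p_j$ with $p_{Y_j}$ changes both empirical forms by factors $e^{\pm2\zeta}$. It remains to replace $\rho_Y$ with $\rho$. Negligible errors in $p_y$ are harmless, because $\|f\|_\infty^2\le m\hat M(f)$ and $\varepsilon\ge1/n$.

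*The case $\varepsilon\ge h^2$.* Couple $\rho_Y$ and $\rho$ as in (3), and let $y,y'$ be coupled points. Either $p_y(i)$ and $p_{y'}(i)$ are both negligible, or by (9) their logarithms differ by at most
$$C\delta Ln^{-1/d}/\varepsilon=CL^5n^{-1/d}\varepsilon^{-1/2}\le CL^5(\varepsilon_*/\varepsilon)^{1/d}\le C\theta.$$
Both estimates follow.

*The case $\varepsilon<h^2$.* Now $\delta=L^4h$ and $D=\tilde O(1)$. Put $\vartheta=\sqrt{\varepsilon_*/\varepsilon}$. Partition $\mathcal N$ into the Voronoi regions $Q$ of a maximal $\delta$-separated set $\{z_Q\}$, and let $I_Q=\{i:|X_i-z_Q|\le2\delta\}$. For $y\in Q$, conditioning $p_y$ on $I_Q$ changes it negligibly. Denote the result by $p^Q_y$.

The potential depends on the $Y_j$, so we need a bound that is uniform in the potential. For $i,k\in I_Q$, consider
$$F(y)=1_Q(y)\,p_y^Q(i)\,p_y^Q(k)\in[0,1].$$
This function depends on at most $D$ coordinates of the potential, with Lipschitz constant at most $4n$ in the maximum norm. Condition on the sites, and discretize these coordinates in $[-C,C]$ with mesh $n^{-2}$. This leaves $e^{CDL}$ functions in total. Bernstein's inequality and a union bound give, simultaneously for all potentials,
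$$|\rho_Y(F)-\rho(F)|\le\vartheta\rho(F)+\tilde O\big(1/(\vartheta n)\big).\tag{10}$$

Sum (10) over $k$ and over the boundedly many $Q$ with $i\in I_Q$. Since $m/n\le\vartheta^2$, we get
$$\int p_y(i)\,d\rho=\big(1+O(\zeta)+\tilde O(\vartheta)\big)/m.$$
For large $b$, the term $\tilde O(\vartheta)$ is at most $\theta$, because $d\ge2$. This proves the estimate for $M$.

For $i\in I_Q$, all but a negligible part of this mass lies in $B_Q=B_{3\delta}(z_Q)$. Lemma 5 therefore gives
$$(f_i-f_{B_Q})^2\le Cm\delta^2\mathcal E_{B_Q}(f).$$
Now use $\operatorname{Var}_p(f)=\frac12\sum_{i,k}p(i)p(k)(f_i-f_k)^2$ together with (10). Up to negligible terms, the error in $\mathcal E(f)$ is at most
$$\vartheta\mathcal E(f)+\tilde O\Big(\frac{mh^2}{\vartheta n\varepsilon}\Big)\sum_Q\mathcal E_{B_Q}(f)=\tilde O(\vartheta)\,\mathcal E(f),$$
since the balls $B_Q$ have bounded overlap. ∎

We now prove the theorem. Let $(\phi_l)$ be an orthonormal eigenbasis of $\Delta$, and put $\mathcal Q=\hat{\mathcal E}+\hat M$. For any fixed $K$ and $l,l'\le K$, Lemmas 6 and 7 give
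$$\hat M(\phi_l^X,\phi_{l'}^X)=\delta_{ll'}+O(\theta),\qquad|\hat{\mathcal E}(\phi_l^X,f)-\lambda_l\hat M(\phi_l^X,f)|\le C\theta\,\mathcal Q(f)^{1/2}.\tag{11}$$
Let $\mathcal F$ be the span of $\phi_1^X,\dots,\phi_K^X$, and let $k'=1+\max I$.

We first exclude low-energy vectors in $\mathcal F^\perp$. Cover $\mathcal N$ by balls $B$ of a small fixed radius $R$, with overlap bounded independently of $R$. By Lemma 5,
$$M(f)\le CR^2\mathcal E(f)+2\sum_B\rho(B)f_B^2.$$
For $f\in\mathcal F^\perp$ and $l\le K$, Lemmas 6 and 7 give $|\int\phi_lTf\,d\rho|\le C\theta M(f)^{1/2}$. Also, $\|Tf\|_{L^2(\rho)}^2\le M(f)$.

Choose $K\ge k'$ so large that each indicator $1_B$ is well approximated in $L^2(\rho)$ by the span of $\phi_1,\dots,\phi_K$. For small $\theta$, we then have $\sum_B\rho(B)f_B^2\le M(f)/4$, and hence $M(f)\le2CR^2\mathcal E(f)$. If $R$ was chosen small enough, it follows that $\hat{\mathcal E}\ge(\lambda_{k'}+1)\hat M$ on $\mathcal F^\perp$.

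By (11), the restriction of $\hat{\mathcal E}$ to $\mathcal F$ has eigenvalues $\lambda_l+O(\theta)$. Again by (11), $\mathcal Q$ is within a factor $1\pm C\theta$ of its block-diagonal part with respect to $\mathcal F\oplus\mathcal F^\perp$. The min-max principle gives $\hat\lambda_l=\lambda_l+O(\theta)$ for $l\le k'$. Since $4(1-s_k)/\varepsilon=\hat\lambda_k(1+O(\varepsilon))$, the eigenvalue estimate follows.

For $l\in I$, the second bound in (11) reads
$$\sum_a\frac{(\hat\lambda_a-\lambda_k)^2}{1+\hat\lambda_a}\,\hat M(\phi_l^X,\sqrt m\,\mathbf u_a)^2\le C\theta^2.$$
The weights with $a\notin I$ are bounded below. Hence $\phi_l^X$ is within $C\theta$ of the span of $\{\mathbf u_a\}_{a\in I}$. By the first bound in (11), the matrix of coefficients is within $C\theta$ of an orthogonal matrix. Rotating the $\phi_l$ by that matrix gives the basis $(\xi_l)$ and the estimate for $\mathbf u_l$.

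Finally, $s_l\sqrt n\,\mathbf v_l[j]=\sum_i\hat p_j(i)\sqrt m\,\mathbf u_l[i]$. This averaging is a contraction in mean square, and by (8) it maps $\xi_l^X$ to $\xi_l(Y_j)+O(\delta)$. Since $s_l=1-O(\varepsilon)$, the estimate for $\mathbf v_l$ follows. ∎

## Appendix C. Supporting lemmas for Theorem 2

Here $N=n/m$ is an integer and $\varepsilon\le\varepsilon_*\le h^2$, so $\delta=L^4h$ and $D=\tilde O(1)$. Let $\ell$ be a sufficiently large power of $L$. The notation $\tilde O$ never hides factors of $\ell$.

### C.1 Roots and cells

Tile $\mathbb R^r$ by cubes of side $\ell^2\delta$. By averaging over shifts, we may arrange that the $\delta$-neighborhood of their walls has $\rho$-measure at most $C\ell^{-2}$. Let $S_0$ consist of site $1$ and all sites that

- lie within $\delta$ of a wall; or
- lie within $h/\ell$ of another site; or
- belong to a triple of diameter at most $2\delta$ in which one site is within $h\ell^{-3}$ of the line through the other two.

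Since $d\ge2$, the expected sizes of these groups are $O(m\ell^{-2})$, $O(m\ell^{-2})$, and $\tilde O(m\ell^{-3})$. Thus $|S_0|\le Lm/\ell^2$ with probability $1-o(1)$. We condition on sites that satisfy this bound and the first part of (3).

Each cube holds at most $D'=\tilde O(\ell^{2d})$ sites. Set
$$\gamma=\varepsilon_*\ell^{-4d-8},\qquad\gamma'=13D'\gamma\le h^2.$$

Fix a set of *roots* $S\supseteq S_0$ with $|S|\le2Lm/\ell^2$, fix values $\psi_S$, and put $U=[m]\setminus S$. Sites of $U$ in different cubes are more than $2\delta$ apart.

For an extension $\psi$ of $\psi_S$, define the cells $\mathcal C_i=\{y:\sigma(i,y)=0\}$ and $\mathcal C_*=\bigcup_{i\in S}\mathcal C_i$. Call $\psi$ *regular* if

- **(R1)** $\sigma(i,y)\ge\delta^2/4$ whenever $|X_i-y|\ge\delta$;
- **(R2)** $\rho(\mathcal C_i)\ge1/(4m)$ for all $i\in U$, and $\rho(\mathcal C_*)\ge|S|/(4m)$.

Under (R1), sites with touching cells are within $2\delta$ of each other, and distinct cells overlap in $\rho$-null sets. For $i\in U$ and $k\ne i$, define the face measure
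$$\mathfrak w_{ik}(dy)=1_{\mathcal C_i\cap\mathcal C_k}(y)\,\frac{\omega(y)\,\mathcal H^{d-1}(dy)}{2|\Pi_y(X_i-X_k)|}.$$
Its total mass $\kappa_{ik}$ is the conductance of the edge $\{i,k\}$. A point $y$ is *contested at $i$* if $i$ and at least one other site have slack at most $\gamma'$ at $y$.

**Lemma 8.** *There are $\kappa_+\ge\kappa_->0$ with $\kappa_+=\tilde O(\ell h^{d-2})$ and $1/\kappa_-=\tilde O(h^{2-d})$ such that, for regular $\psi$ and $i\in U$:*

1. *$\kappa_{ik}\le\kappa_+$ for all $k$, and the points contested at $i$ have $\rho$-measure $\tilde O(\ell\gamma'h^{d-2})$.*
2. *The points where a third site has slack at most $\gamma'$ have $\mathfrak w_{ik}$-measure $\tilde O(\ell^6\gamma'h^{d-4})$. The points lying in a third cell have $\mathfrak w_{ik}$-measure zero.*
3. *At least three edges at $i$ are heavy, meaning that $\kappa_{ik}\ge\kappa_-$. A path of at most $D'$ heavy edges joins $i$ to $S$.*

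*Proof.* Work in the chart at $X_i$, on the ball of radius $2\delta$. For a site $k$ within $2\delta$ of $X_i$, the function $f_k(u)=|X_i-\chi(u)|^2-|X_k-\chi(u)|^2$ has gradient
$$2\Pi_{X_i}(X_k-X_i)+O(\delta^2|X_k-X_i|).$$
Its level sets are therefore graphs of area at most $C\delta^{d-1}$, and its slope is at least $h/\ell$. Part 1 follows from the coarea formula, after summing over at most $D$ sites.

For part 2, let $k'$ be the third site. Since $i\notin S_0$, the matrix with rows $X_k-X_i$ and $X_{k'}-X_i$ has smallest singular value at least $ch\ell^{-3}$, which far exceeds $\delta^2$. Complete $(f_k,f_{k'})$ by $d-2$ orthonormal coordinates orthogonal to their leading gradients. The resulting map is injective, with Jacobian at least $ch^2\ell^{-6}$. The measure in question is thus at most $C\gamma'\delta^{d-2}\ell^6/h^2$ for each $k'$. Letting $\gamma'\to0$ in this bound gives the last assertion.

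For part 3, take a unit vector $v\in T_{X_i}\mathcal N$. Let $A_k$ be the area of the face shared with $\mathcal C_k$, and put $e_k=(X_k-X_i)/|X_k-X_i|$. The outer normal on that face is $e_k+O(\delta)$. The divergence theorem for the field $(\langle u,v\rangle+\delta)v$, together with (R2), gives
$$c/m\le2\delta\sum_kA_k\big(\langle v,e_k\rangle+C\delta\big)_+ .$$
There are at most $D$ terms, and $A_k\le C\delta^{d-1}\le CD/(m\delta)$. Some $k$ therefore satisfies $A_k\ge c/(Dm\delta)$ and $\langle v,e_k\rangle\ge cD^{-2}$. Its edge is heavy if we take $\kappa_-=c/(Dm\delta^2)$.

Given any two other sites, the condition $d\ge2$ lets us choose $v$ with nonpositive inner product with both of their directions. This produces a heavy edge to a new site, so there are at least three.

Tangent spaces within one cube differ by $O(\ell^2\delta)=o(D^{-2})$. We can thus follow heavy edges along which one fixed linear functional strictly increases. This path stays in the cube until it meets $S$, which takes at most $D'$ steps. ∎

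### C.2 The law of the tight forest

A *pattern* consists of

- a map $a:[n]\to U\cup\{*\}$ with $|a^{-1}(i)|=N$ for every $i\in U$;
- a parent map $\tau:U\to[m]$ without cycles, that is, a forest rooted at $S$;
- a *marked* index $j_i\in a^{-1}(i)$ for every $i\in U$.

The equations $\sigma(i,Y_{j_i})=\sigma(\tau(i),Y_{j_i})$ determine a unique extension $\psi$ of $\psi_S$. The pattern is *valid* if $Y_j\in\mathcal C_{a(j)}$ for all $j$.

**Lemma 9.** *A valid pattern exists, and all valid patterns have the same potential $\psi$. On the event that $\psi$ is regular, the valid pattern is almost surely unique. Conditionally on a regular value of $\psi$, the forest $\tau$ has probability proportional to $\prod_{i\in U}\kappa_{i\tau(i)}$. Given also the pattern, the $Y_j$ are independent, with laws proportional to $\mathfrak w_{i\tau(i)}$ for $j=j_i$ and to $\rho|_{\mathcal C_{a(j)}}$ for unmarked $j$.*

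*Proof.* Assign the points to $U\cup\{*\}$ at minimum cost, with capacity $N$ at each $i\in U$. Use the cost $|X_i-y|^2$ for $i\in U$ and $\min_{k\in S}(|X_k-y|^2-\psi_k)$ for $*$. Linear programming duality gives $a$ and $\psi$ with $Y_j\in\mathcal C_{a(j)}$ for all $j$.

Draw an arc $i\to k$ if a point assigned to $i$ lies in $\mathcal C_k$. If some sites cannot reach $S$ along arcs, lower their potentials uniformly until an arc leaves this set. This preserves $Y_j\in\mathcal C_{a(j)}$ and the arcs among the other sites. After finitely many repetitions, every site reaches $S$, and shortest paths give a valid pattern.

Suppose that two valid patterns have potentials with $\max(\psi-\psi')>0$. Let $A\subseteq U$ be the set of maximizers. Under $\psi$, each point of $a'^{-1}(A)$ lies only in cells indexed by $A$. Hence $a'^{-1}(A)\subseteq a^{-1}(A)$, and equality holds by counting. Some $i\in A$ has $\tau(i)\notin A$, and its marked point lies in $\mathcal C_{\tau(i)}$. This is a contradiction, so $\psi=\psi'$ by symmetry.

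Now fix a pattern. The map from $\psi_U$ to $(\psi_i-\psi_{\tau(i)})_{i\in U}$ is triangular with unit diagonal. Apply the coarea formula to each marked point. On the event that the pattern is valid and $\psi$ is regular, the joint law of $\psi_U$ and the points is
$$d\psi_U\prod_{i\in U}\mathfrak w_{i\tau(i)}(dY_{j_i})\prod_{j\text{ unmarked}}\rho|_{\mathcal C_{a(j)}}(dY_j).\tag{12}$$
By (12) and Lemma 8(2), almost surely no unmarked point lies in both a cell of $U$ and another cell, and no marked point lies in a third cell. Thus $\psi$ and the points determine the marked indices and the edges, and hence the whole pattern.

For fixed $\psi$, the total mass of (12) is
$$\prod_{i\in U}\kappa_{i\tau(i)}\cdot\prod_{i\in U}\rho(\mathcal C_i)^{N-1}\cdot\rho(\mathcal C_*)^{N|S|}.$$
The number of choices of $a$ and $(j_i)$ does not depend on $\tau$. The conditional laws follow. ∎

**Lemma 10.** *The probability that $\psi$ is regular and every $i\in U$ has at least two contested points $Y_j$ is at most $\exp\{-m/(\ell L^{b_0})\}$. Here $b_0$ depends only on $d$.*

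*Proof.* Condition on a regular $\psi$.

*Step 1: there are many leaves.* A leaf is a site of $U$ without children. Let $P_s$ be the probability that $\tau$ has exactly $s$ leaves. Put $\alpha=\kappa_-/(64D\kappa_+)$, so that $1/\alpha=\tilde O(\ell)$.

Consider a forest with $s$ leaves, where $s+1\le2\alpha m$. At most $s$ sites of $U$ have two or more children, so at least $|U|-2s$ have exactly one. Call $i\in U$ *ordinary* if it has exactly one child and is the only child of a parent in $U$. At most $|S|+4s$ sites are not ordinary.

Consequently, at least $m-(D+1)(|S|+4s)\ge m/2$ sites are ordinary and have only ordinary neighbors. Each of them has two forest edges and at least three heavy edges. There are thus at least $m/4$ heavy edges outside the forest with both endpoints ordinary.

Name the endpoints of such an edge $i,k$ so that $k$ is not a descendant of $i$, and reset $\tau(i)=k$. The result is a forest with exactly $s+1$ leaves, the new leaf being the old parent of $i$. Its weight is at least $\kappa_-/\kappa_+$ times the old weight. Each forest arises in at most $(s+1)D$ ways, since the move is determined by the new leaf and its neighbor $i$. Therefore
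$$\frac m4\cdot\frac{\kappa_-}{\kappa_+}P_s\le(s+1)D\,P_{s+1},$$
and $P_s\le P_{s+1}/2$. It follows that there are at least $\alpha m$ leaves, except with probability $C2^{-\alpha m}$.

*Step 2: there are few additional contested points.* Let $Z_1$ count the unmarked points contested at a site of $U$. By (R2), the unmarked points have total intensity at most $4n\rho$. By Lemma 8(1), $Z_1$ is a sum of independent indicators with mean $\tilde O(m\ell\gamma'/\varepsilon_*)$.

Let $Z_2$ count the marked points at which a third site has slack at most $\gamma'$. Once $S$ is contracted to one vertex, $\tau$ is a weighted uniform spanning tree. Kirchhoff's formula and Rayleigh monotonicity [19, Chapter 4] give, for distinct edges,
$$\Pr\{e_1,\dots,e_s\in\tau\}\le\prod_l\kappa_{e_l}R_{e_l},$$
where $R_e$ is the effective resistance. Lemma 8(3) gives $R_e\le2D'/\kappa_-$. There are at most $mD$ edges, so Lemma 8(2) yields $\mathbb E\binom{Z_2}{s}\le\mathfrak m^s/s!$ with
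$$\mathfrak m=\tilde O(m\ell^{6+2d}\gamma'/h^2).$$

By our choice of $\gamma$, this factorial moment bound holds for both $Z_1$ and $Z_2$ with $\mathfrak m=\tilde O(m\ell^{-2})$. Take $s=\lceil\alpha m/(2D)\rceil$. For large $\ell$ we have $s\ge2e\mathfrak m$, so each variable reaches $s$ with probability at most $2^{-s}$.

*Step 3: conclusion.* If a leaf $i$ has two contested points, one of them differs from $Y_{j_i}$. That point is counted by $Z_1$ or $Z_2$, because $i$ lies on no other forest edge. Each point is contested at no more than $D$ sites. On the event in the lemma, $Z_1+Z_2$ is thus at least the number of leaves divided by $D$. Steps 1 and 2 complete the proof. ∎

## Appendix D. Proof of Theorem 2

**Step 1: uniform events.** There are at most $\exp(CL^2m/\ell^2)$ choices of $S$ and of $\psi_S\in(\gamma\mathbb Z\cap[-C,C])^S$. Fix the power $\ell$ large enough for Appendix C, and with $\ell\ge L^{b_0+3}$. By a union bound, with probability $1-o(1)$ the event of Lemma 10 fails for all these choices.

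Next, consider the sets obtained by intersecting $\{y:|y-X_i|\le\delta\}$ with half-spaces normal to $X_k-X_i$, one for each site $k$ within $2\delta$ of $X_i$. For each $i$, this class has shatter function at most $(2n+1)^D$ on $2n$ points. The relative Vapnik–Chervonenkis inequality [5, Theorem 5.1] shows that, with probability $1-o(1)$, all these sets $F$ satisfy
$$\rho_Y(F)\le2\rho(F)+CDL/n\le2\rho(F)+1/(2m).$$
The last step uses $N\ge L^{b'}$.

Under (R1), every cell is such a set, and a valid pattern has $\rho_Y(\mathcal C_i)\ge1/m$ for $i\in U$ and $\rho_Y(\mathcal C_*)\ge|S|/m$. Hence (R1) implies (R2) for every valid pattern, the bound for $\mathcal C_*$ following by summation over $S$. We work on these events and on (3), so (8) also holds.

**Step 2: traps.** Put $\epsilon_0=e^2me^{-\gamma/\varepsilon}$. By (5), the sites with $\hat\sigma(i,Y_j)>\gamma$ have total $\hat p_j$-mass at most $\epsilon_0$. Call a nonempty set $A$ of sites a *trap* if
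$$\sum_j\hat p_j(A)\big(1-\hat p_j(A)\big)\le2n\epsilon_0.$$

We claim that at least $m/(\ell^2D')$ cubes contain a trap. Suppose otherwise. Let $S$ consist of $S_0$ and all sites in cubes that contain a trap, so that $|S|\le2Lm/\ell^2$. Round $\hat\psi_S$ to $\gamma\mathbb Z$, and let $\psi$ and $a$ come from a valid pattern for these root values. Write $f=\psi-\hat\psi$, and let $U_Q$ be the set of sites of $U$ in the cube $Q$. No subset of any $U_Q$ is a trap.

**Step 3: $\|f\|_\infty\le6D'\gamma$.** Suppose that $\mathsf M=\max f>6D'\gamma$. Since $|f|\le\gamma$ on $S$, the maximum is attained in some $U_Q$. As $|U_Q|\le D'$, the pigeonhole principle gives $t\in[\mathsf M-2D'\gamma,\mathsf M]$ such that
$$A=\{i\in U_Q:f_i\ge t\}\ne\emptyset,\qquad f<t-2\gamma\ \text{ on }S\cup(U_Q\setminus A).$$
Let $J$ be the set of $j$ with $\hat\sigma(i,Y_j)\le\gamma$ for some $i\in A$. The $\psi$-cells containing $Y_j$ are those that minimize $\hat\sigma(k,Y_j)-f_k$. For $j\in J$, this quantity is

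- at most $\gamma-t$ at the site $i$;
- greater than $2\gamma-t$ on $S\cup(U_Q\setminus A)$;
- at least $\delta^2/2-\mathsf M>\gamma-t$ at the sites of $U$ in other cubes, by (8).

Thus $a(J)\subseteq A$ and $|J|\le N|A|$. On the other hand, $\sum_j\hat p_j(A)=N|A|$, and $\hat p_j(A)\le\epsilon_0$ outside $J$. Hence $\sum_{j\in J}(1-\hat p_j(A))\le n\epsilon_0$. This makes $A$ a trap, a contradiction.

Suppose instead that $\mathsf M=-\min f>6D'\gamma$. Choose $Q$, $t$, and $A$ in the same way for $-f$. If $a(j)=i\in A$, then
$$\hat\sigma(k,Y_j)\ge\hat\sigma(i,Y_j)+f_k-f_i\qquad\text{for all }k.$$
Taking $k$ with $\hat\sigma(k,Y_j)=0$ gives $\hat\sigma(i,Y_j)\le\mathsf M-t<\delta^2/2$, so $|X_i-Y_j|<\delta$. The displayed inequality and (8) now give $\hat\sigma(k,Y_j)>\gamma$ for every $k\notin A$.

These $N|A|$ indices $j$ therefore satisfy $\hat p_j(A)\ge1-\epsilon_0$. The remaining indices contribute at most $n\epsilon_0$ to $\sum_j\hat p_j(A)$. Again $A$ is a trap, a contradiction.

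**Step 4: an isolated site.** By Step 3, $|\sigma-\hat\sigma|\le12D'\gamma$. Hence $\psi$ satisfies (R1) by (8), and it is regular by Step 1. Some $i\in U$ therefore has at most one contested point.

For every other $j$, the number $\hat p_j(i)$ is within $\epsilon_0$ of $0$ or $1$. Since $\sum_j\hat p_j(i)=N$ is an integer, the exceptional term is within $n\epsilon_0$ of an integer. Thus $\{i\}$ is a trap. This contradiction proves the claim of Step 2.

**Step 5: singular values.** Choose one trap $A_l$ from each cube that contains one. These traps are disjoint. For $u=\sum_lc_l1_{A_l}$, identity (1) and the triangle inequality give
$$u^T(I-WW^T)u\le\frac mn\Big(\sum_l|c_l|\Big)^2\,2n\epsilon_0\le2m^2\epsilon_0\,|u|^2.$$
By the min-max principle, $1-s_k\le1-s_k^2\le n^4e^{-\gamma/\varepsilon}$ for all $k\le m/(\ell^2D')$. Taking $b'$ large enough that $L^{b'}$ exceeds $\ell^2D'$ and $\ell^{4d+8}$ completes the proof. ∎

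## Appendix E. Proof of Proposition 3

With probability $1-o(1)$, all but $o(m)$ sites are at distance at least $h/L$ from every other site. For such a site $i$ and any $j$,
$$K_{ij}\Big(1-\frac{K_{ij}}{\sum_kK_{kj}}\Big)\le\min\Big\{K_{ij},\sum_{k\ne i}K_{kj}\Big\}\le m\,e^{-h^2/(4L^2\varepsilon)}.$$
By (3), some $Y_j$ lies within $h/(3L)$ of $X_i$, so $\sum_jK_{ij}\ge e^{-h^2/(8L^2\varepsilon)}$. Summing the display over $j$ and dividing gives $1-(BB^T)_{ii}\le n^2e^{-L^2/8}$.

The principal submatrix of $I-BB^T\succeq0$ on these sites thus has trace at most $n^3e^{-L^2/8}$. Eigenvalue interlacing gives the result. ∎
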